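# Conic representability of monotone tensor complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A monotone linear complementarity problem is solved by one convex quadratic program, which minimizes the complementarity gap. We ask whether a tensor complementarity problem whose mapping is monotone on the nonnegative orthant has a similar exact gap formulation, valid for every constant vector, as a second-order cone or semidefinite program. The answer depends on the order $m$. For $m=3$ we give an explicit formulation with $2n$ second-order cones, where $n$ is the dimension. It yields a necessary and sufficient condition for solvability, although deciding feasibility of the same problems is $\exists\mathbb R$-complete. For every $m\ge4$ and $n\ge6$ there is a monotone tensor that has no second-order cone formulation, and any semidefinite formulation of it needs a block of size greater than $\sqrt{n-2}$. Our main result is that for every $m\ge8$ and all sufficiently large $n$, some monotone tensor has no semidefinite gap formulation of any size. The problems in both negative results are solvable for every constant vector.

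**Keywords** tensor complementarity problem, monotone mapping, second-order cone programming, semidefinite representation, sum of squares

**MSC(2020)** 90C33, 90C22, 14P10, 47H05

## 1 Introduction

Given a real tensor $\mathcal A$ of order $m$ and dimension $n$ and a vector $q\in\mathbb R^n$, the tensor complementarity problem TCP$(\mathcal A,q)$ asks for $x$ with
$$x\ge0,\qquad \mathcal Ax^{m-1}+q\ge0,\qquad x^{\rm T}(\mathcal Ax^{m-1}+q)=0. \tag{1.1}$$
A recurring aim of the subject is to learn how much of the linear theory survives for $m\ge3$; see the survey [12]. Zhang, Sun and Luan [22] introduced the monotone TCP, in which $\mathcal Ax^{m-1}$ is monotone on $\mathbb R^n_+$ but possibly not elsewhere. They asked how the structure of the tensor can be used to recognize solvability and to find a solution. They proved that the solution set is nonempty and compact if the problem is feasible for every $q$, and they proposed a smoothing Newton method.

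For $m=2$, one construction answers both questions. If the matrix $A$ is positive semidefinite, then
$$\min\{x^{\rm T}Ax+q^{\rm T}x \mid x\ge0,\ Ax+q\ge0\} \tag{1.2}$$
is a convex quadratic program whose points of value zero are exactly the solutions. This program also lies behind Cottle's theorem that feasibility implies solvability [6], which fails for nonlinear monotone mappings [14].

The nonlinear analogue of (1.2) is the convex representation of a monotone operator, due to Fitzpatrick [9] and to Nesterov and Nemirovskii [15, Section 7.4]. Juditsky and Nemirovski [13] developed a calculus of *conic* representations, with which a monotone problem can be passed to a second-order cone or semidefinite solver. The monotone TCP is a natural test of this approach, since its mapping is polynomial and its domain is the orthant. Does every monotone TCP have an exact conic formulation?

Limits on conic representations are known for convex sets. Scheiderer [19] found convex semialgebraic sets with no semidefinite representation, and later examples include copositive cones [5] and some hyperbolicity cones [16]. Fawzi [8], Averkov [3] and Saunderson [18] bounded the required block sizes by means of incidences among faces. The normal cone operators of such sets are monotone, but they are not polynomial. As far as we know, no corresponding obstruction has been published for a monotone polynomial mapping on a polyhedron.

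We obtain the following results for exact gap formulations, which are defined in Definition 2.2.

- Every monotone tensor of order three has an explicit formulation with $2n$ second-order cones (Theorem 3.2). For rational data, solvability of these problems lies in $\exists\mathbb R\cap{\rm co}\text{-}\exists\mathbb R$, whereas feasibility is $\exists\mathbb R$-complete (Theorem 3.3).
- Order three is the exact limit of second-order cone programming. For each $m\ge4$, no family of semialgebraic cones of bounded dimension suffices, and semidefinite blocks of size greater than $\sqrt{n-2}$ can be necessary (Theorem 5.2).
- For each $m\ge8$ and all large $n$, some monotone tensor has no semidefinite formulation (Theorem 6.4). This is the main result.

Section 2 fixes the definitions, and Section 3 treats order three. Section 4 prepares two tools for the negative results, which are proved in Sections 5 and 6. Section 7 states what remains open.

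## 2 Preliminaries

We write $\mathbb R^{[m,n]}$ for the real tensors of order $m$ and dimension $n$, and
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m} a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
The solution set of (1.1) is ${\rm SOL}(\mathcal A,q)$. The problem is *feasible* if some $x$ satisfies its two inequalities. The Euclidean norm is $|\cdot|$. Spaces of matrices and tensors carry the Frobenius inner product, with norm $\|\cdot\|_F$, and $\|\cdot\|$ is the spectral norm. The symmetric $r\times r$ matrices form the space $\mathbb S^r$. The letter $c$ denotes positive constants that may change from line to line.

**Definition 2.1.** A tensor $\mathcal A\in\mathbb R^{[m,n]}$ is *monotone* if $F(x)=\mathcal Ax^{m-1}$ satisfies
$$M_F(x,z):=(F(x)-F(z))^{\rm T}(x-z)\ge0\qquad\text{for all }x,z\in\mathbb R^n_+ .$$
We call $M_F$ the *kernel* of $F$.

In [22] these tensors are called strictly positive semidefinite on $\mathbb R^n_+$. A tensor is *strictly copositive* if $x^{\rm T}F(x)>0$ for all nonzero $x\ge0$. In that case $F$ is coercive on $\mathbb R^n_+$, so (1.1) is solvable for every $q$ [7, Section 2.2].

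**Definition 2.2.** A *gap formulation* of $\mathcal A$ is a convex set $C\subseteq\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that

(a) $\tau+q^{\rm T}x\ge0$ for all $(x,q,\tau)\in C$;

(b) $(x,q,-q^{\rm T}x)\in C$ if and only if $x\in{\rm SOL}(\mathcal A,q)$.

It is a *formulation over* a product $K=K_1\times\cdots\times K_l$ of finite-dimensional closed convex cones if $C=\pi(K\cap L)$ for an affine subspace $L$ and an affine map $\pi$. We speak of a *second-order cone formulation* or a *semidefinite formulation* when all $K_i$ are of that type.

For each $q$, the solutions of (1.1) are then the $x$-parts of the points of value zero in the conic program
$$\min\{\tau+q^{\rm T}x\mid(x,q,\tau)\in C\}.$$
Any finite number of auxiliary variables is allowed, and the real data of $L$ and $\pi$ may depend on $\mathcal A$ in any way. Program (1.2) is a second-order cone formulation.

**Remark 2.3.** Every monotone tensor has a closed semialgebraic gap formulation. By Minty's lemma [7], one may take all $(x,q,\tau)$ with $x\ge0$ and
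$$\tau+q^{\rm T}x\ge(F(z)+q)^{\rm T}(x-z)\qquad\text{for all }z\ge0 .$$
The issue is therefore which cones are needed.

**Remark 2.4.** The definition covers lifts to monotone linear conic complementarity problems. Suppose that, for every $q$, the set ${\rm SOL}(\mathcal A,q)$ consists of the vectors $Bu$ with
$$u\in K,\qquad Nu+b+B^{\rm T}q\in K^*,\qquad\langle u,Nu+b+B^{\rm T}q\rangle=0,$$
where $N$ is linear and monotone. The triples $(Bu,q,\tau)$ that satisfy the two inclusions and $\tau\ge\langle u,Nu+b\rangle$ form a gap formulation. It uses only $K$, $K^*$ and second-order cones, so our negative results apply to such lifts as well.

It is convenient to identify a polynomial map $G:\mathbb R^d\to\mathbb R^d$ with the one-form $\theta=\sum G_i\,dx_i$. Put $E(\theta)=\sum dG_i\,dx_i$. Products of one-forms are ordinary products of linear functions of a direction $v$, so $E(\theta)$ at $x$ is the quadratic form $v\mapsto v^{\rm T}JG(x)v$. For a function $f$,
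$$E(f\theta)=df\cdot\theta+fE(\theta),\qquad E(df)={\rm Hess}\,f. \tag{2.1}$$
Moreover,
$$M_G(x,z)=\int_0^1E(\theta)_{z+s(x-z)}(x-z)\,ds. \tag{2.2}$$
Thus $G$ is monotone on a convex set with nonempty interior if and only if $E(\theta)\ge0$ there.

## 3 Third-order monotone TCPs

Let $F(x)=\mathcal Ax^2$. We may assume that $a_{ijk}=a_{ikj}$. Let $S_i$ be the symmetric part of $JF$ at the $i$-th unit vector, and put $S(x)=\sum x_iS_i$.

**Proposition 3.1.** *The map $F\mapsto(S_1,\dots,S_n)$ is a linear bijection from the homogeneous quadratic maps onto $(\mathbb S^n)^n$. Its inverse is given by*
$$F_i(x)=(S(x)x)_i-\tfrac12x^{\rm T}S_ix. \tag{3.1}$$
*The tensor is monotone if and only if every $S_i$ is positive semidefinite.*

*Proof.* We have $(S_k)_{ij}=a_{ijk}+a_{jik}$, and substitution gives (3.1). Hence the map is injective, and both spaces have dimension $n^2(n+1)/2$. The last assertion holds because $S(x)$ is the symmetric part of $JF(x)$. □

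For a monotone tensor, write $S_i=B_i^{\rm T}B_i$ with $B_i$ of full row rank. Consider the following program in $x$, vectors $v_i$ and scalars $t_i$:
$$\begin{aligned}\min\quad& q^{\rm T}x+\textstyle\sum_it_i\\ \text{s.t.}\quad&|v_i|^2\le2x_it_i,\quad x_i\ge0,\quad t_i\ge0,\\ &\tfrac12|B_ix|^2\le q_i+\big(\textstyle\sum_jB_j^{\rm T}v_j\big)_i,\qquad i=1,\dots,n.\end{aligned} \tag{3.2}$$
Its constraints are $2n$ rotated second-order cones of dimension at most $n+2$.

**Theorem 3.2.** *Let $\mathcal A\in\mathbb R^{[3,n]}$ be monotone and $q\in\mathbb R^n$. The objective of (3.2) is nonnegative on the feasible set. A vector $x$ solves* TCP$(\mathcal A,q)$ *if and only if it extends to a feasible point of value zero. In particular, $\mathcal A$ has a second-order cone formulation.*

*Proof.* Let $w_i\ge0$ be the slack in the last constraint of (3.2). The objective equals
$$\sum_ix_iw_i+\sum_i\Big(t_i-v_i^{\rm T}B_ix+\tfrac12x_i|B_ix|^2\Big).$$
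If $x_i>0$, the $i$-th bracket is at least $|v_i-x_iB_ix|^2/(2x_i)$. If $x_i=0$, then $v_i=0$ and the bracket equals $t_i$. So the objective is nonnegative.

If it vanishes, then $x^{\rm T}w=0$ and $v_i=x_iB_ix$ for all $i$. By (3.1), $w=F(x)+q$, so $x$ is a solution. Conversely, a solution extends to a feasible point of value zero by $v_i=x_iB_ix$ and $t_i=\frac12x_i|B_ix|^2$. Setting $\tau=\sum t_i$ gives the formulation. □

For gradients of cubic polynomials, a related semidefinite program appears in Ahmadi and Zhang [2]. Theorem 3.2 needs neither a potential nor a constraint qualification.

We next compare solvability with feasibility. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP.

**Theorem 3.3.** *For rational monotone $\mathcal A\in\mathbb R^{[3,n]}$ and rational $q$, the following hold.*

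(a) *Deciding whether* TCP$(\mathcal A,q)$ *is solvable is in $\exists\mathbb R\cap{\rm co}\text{-}\exists\mathbb R$.*

(b) *Deciding whether it is feasible is $\exists\mathbb R$-complete, even for instances that have no solution.*

*Proof.* (a) Substitute $v_i=B_iy_i$ in (3.2). The constraints then involve only the rational matrices $S_i$. Rational $LDL^{\rm T}$ factorizations and Schur complements turn them, together with the condition that the objective is zero, into a rational semidefinite system of polynomial size. Ramana [17] constructs in polynomial time a second semidefinite system that is feasible exactly when the first is not. Feasibility of either system is in $\exists\mathbb R$.

(b) Membership is clear. By [1], it is $\exists\mathbb R$-complete to decide whether equations of the forms $u_i=1$, $u_i+u_j=u_k$ and $u_iu_j=1$ have a solution with all variables in $[\frac12,2]$. Add a nonnegative variable whose square is $1$, and use it to homogenize the linear terms. We obtain an equivalent system
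$$u\in\mathbb R^N_+,\qquad u^{\rm T}P_ju+b_j\ge0\quad(j=1,\dots,l), \tag{3.3}$$
with rational symmetric $P_j$, which includes the constraints $\frac14\le u_i^2\le4$.

Let the $j$-th row of $R_i$ be the $i$-th row of $P_j$. Choose an integer $\Lambda\ge1$ of polynomial bit length with $\Lambda\ge\|R_i\|$ for all $i$. In the variables $x=(u,v,y)\in\mathbb R^N\times\mathbb R^l\times\mathbb R$, Proposition 3.1 gives a monotone tensor with
$$S_{u_i}=\begin{pmatrix}\Lambda I&R_i^{\rm T}&0\\R_i&\Lambda I&0\\0&0&0\end{pmatrix},\qquad S_{v_j}=0,\qquad S_y={\rm diag}(0,I,0).$$
Put $q_{u_i}=2\Lambda N$, $q_{v_j}=b_j$ and $q_y=0$. By (3.1), $F_y=-\frac12|v|^2$, so feasibility forces $v=0$. At such points,
$$F_{v_j}=u^{\rm T}P_ju,\qquad F_{u_i}\ge-\tfrac12\Lambda|u|^2 .$$
Hence the TCP is feasible exactly when (3.3) is. At any feasible point,
$$x^{\rm T}(F(x)+q)=\tfrac12x^{\rm T}S(x)x+2\Lambda N\sum_iu_i>0,$$
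so there is no solution. □

In particular, the hypothesis of [22, Theorem 3.8], which amounts to feasibility for every $q$, cannot be replaced by feasibility for the given $q$.

## 4 Factorization and homogenization

Call a product of cones *tame* if it is definable in an o-minimal expansion of the real field. This includes all products of semialgebraic, exponential and power cones. We use two standard facts [21]: a definable family of nonempty sets has a definable selection, and a definable map on an open set is $C^2$ on a dense open subset.

The first lemma adapts the factorization theorem of Gouveia, Parrilo and Thomas [10].

**Lemma 4.1.** *Suppose that $\mathcal A$ has a formulation over a tame product $K_1\times\cdots\times K_l$, and let $F(x)=\mathcal Ax^{m-1}$.*

(a) *There are definable maps $a_i,b_i:\mathbb R^n_+\to{\rm span}\,K_i$ such that*
$$M_F(x,z)=\sum_i\langle a_i(x),b_i(z)\rangle$$
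*and every summand is nonnegative.*

(b) *If each $K_i$ is a cone of positive semidefinite matrices of size at most $N$, there are finitely many semialgebraic maps $a_j,b_j:\mathbb R^n_+\to\mathbb R^N$ such that*
$$M_F(x,z)=\sum_j\langle a_j(x),b_j(z)\rangle^2 .$$

*Proof.* Every $z\ge0$ solves TCP$(\mathcal A,-F(z))$. Hence $\zeta(z)=(z,-F(z),z^{\rm T}F(z))$ lies in $C$ and minimizes $\tau+q^{\rm T}x$ there. Since $C$ is convex, the linearization of this function at $\zeta(z)$,
$$\ell_z(x,q,\tau)=\tau+q^{\rm T}z-F(z)^{\rm T}(x-z),$$
is nonnegative on $C$. It vanishes at $\zeta(z)$, and $\ell_z(\zeta(x))=M_F(x,z)$.

Let $K'=K_1'\times\cdots\times K_l'$ be the smallest face of $K$ containing $K\cap L$. Then $L$ meets the relative interior of $K'$. By conic duality, there is $b(z)\in{\rm span}\,K'$, nonnegative on $K'$, such that $\ell_z(\pi(u))=\langle u,b(z)\rangle$ for all $u\in L\cap{\rm span}\,K'$. Choose $a(x)\in K\cap L$ with $\pi(a(x))=\zeta(x)$. Both choices can be made definably, which proves (a).

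A face of a positive semidefinite cone is self-dual in its span. So in case (b), both $a_i(x)$ and $b_i(z)$ are positive semidefinite, and
$$\langle a_i(x),b_i(z)\rangle=\|a_i(x)^{1/2}b_i(z)^{1/2}\|_F^2 .$$
Take the rows and columns of these square roots. □

The second lemma lets us construct examples without regard to homogeneity.

**Lemma 4.2.** *Let $P\subset\mathbb R^d$ be a $d$-simplex. Let $G$ be a polynomial map of degree at most $k$ whose one-form $\theta$ satisfies $E(\theta)\ge0$ on $P$, and put $f(x)=x^{\rm T}G(x)$. Suppose that a polynomial $g$ of degree at most $k$ satisfies*
$$|(k-1)\theta+d(f+g)|\le c\,E(\theta)^{1/2} \tag{4.1}$$
*at all points of $P$ and in all directions. Then for every $n\ge d+1$ there are a monotone, strictly copositive $\mathcal A\in\mathbb R^{[k+1,n]}$ and an affine map $\beta:P\to\mathbb R^n_+$ such that $F(y)=\mathcal Ay^k$ satisfies*
$$M_F(\beta(x),\beta(z))=M_G(x,z)\qquad(x,z\in P).$$

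*Proof.* The map
$$\widetilde G(x,s)=s^k\big(G(x/s),\ g(x/s)+\Lambda\big)$$
is a homogeneous polynomial map of degree $k$. At $(x,1)$, the quadratic form of its Jacobian in the direction $(v,\sigma)$ is
$$v^{\rm T}JG\,v+\sigma\,v^{\rm T}(kG-JG\,x+\nabla g)+\sigma^2(k\Lambda+kg-x^{\rm T}\nabla g).$$
Since $\nabla f=G+JG^{\rm T}x$, the coefficient of $\sigma$ equals
$$v^{\rm T}\big((k-1)G+\nabla(f+g)\big)-v^{\rm T}(JG+JG^{\rm T})x .$$
By (4.1) and the Cauchy–Schwarz inequality for $JG+JG^{\rm T}\succeq0$, its absolute value is at most $c(v^{\rm T}JG\,v)^{1/2}$, uniformly on $P$. For large $\Lambda$, the form is therefore nonnegative, and also $f+g+\Lambda>0$ on $P$.

By homogeneity, $\widetilde G$ is monotone on the cone generated by $P\times\{1\}$, and $X^{\rm T}\widetilde G(X)>0$ at the nonzero points $X$ of this cone. Let $V$ be the matrix with columns $(p,1)$, where $p$ runs over the vertices of $P$. For $n=d+1$, take
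$$F(y)=V^{\rm T}\widetilde G(Vy),\qquad\beta(x)=V^{-1}(x,1).$$
For larger $n$, append components $F_i(y)=y_i^k$ and pad $\beta$ with zeros. □

## 5 Monotone TCPs without second-order cone formulations

We construct a cubic map whose kernel on a submanifold is, to second order, the square of a contact form. Identify $\mathbb C^r$ with $\mathbb R^{2r}$, with $\langle y,v\rangle={\rm Re}\,y^*v$. In the variables $\xi=(y,\sigma)\in\mathbb C^r\times\mathbb R$, put
$$\alpha=d\sigma+\langle {\rm i}y,dy\rangle .$$

**Lemma 5.1.** *Let $a$ be a nowhere zero, vector-valued $C^2$ map on a nonempty open subset of $\mathbb C^r\times\mathbb R$. Suppose that $Da(\xi)v\in\mathbb Ra(\xi)$ always implies $\alpha_\xi(v)=0$. Then $\mathbb Ra(\xi)+{\rm im}\,Da(\xi)$ has dimension at least $r+2$ for some $\xi$.*

*Proof.* On a smaller open set, $a/|a|$ has constant rank $\rho$. Its fibres are $C^2$ submanifolds of dimension $2r+1-\rho$ on which $\alpha$ vanishes. The exterior derivative of $\alpha$ then vanishes on their tangent spaces. This derivative is $(v,v')\mapsto2\langle{\rm i}v_y,v'_y\rangle$, which is nondegenerate on the $2r$-dimensional space $\ker\alpha$. Hence the fibres have dimension at most $r$, and $\rho\ge r+1$. The space in the statement has dimension $\rho+1$. □

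**Theorem 5.2.** *Let $m\ge4$ and $n\ge6$. There is a monotone, strictly copositive $\mathcal A\in\mathbb R^{[m,n]}$ with the following properties.*

(a) *Every formulation over a tame product uses a cone of dimension at least $\lfloor\sqrt{n-2}\rfloor+2$.*

(b) *Every semidefinite formulation has a block of size greater than $\sqrt{n-2}$.*

(c) *There is no second-order cone formulation.*

*Proof.* Let $r=\lfloor\sqrt{n-2}\rfloor-1\ge1$. Define
$$H(y)=\Big(\tfrac12|y|^2,\ \tfrac1{\sqrt2}\,yy^*\Big), \tag{5.1}$$
with values in the product of $\mathbb R$ and the Hermitian matrices, a real space of dimension $r^2+1$. Direct calculation gives
$$|H|^2=\tfrac34|y|^4,\qquad|dH|^2=|y|^2|dy|^2+2\langle y,dy\rangle^2-\langle{\rm i}y,dy\rangle^2. \tag{5.2}$$
Let $u$ be a variable in the same space, and put $\varphi=u+H(y)$. In the $(r+1)^2+1\le n-1$ variables $(y,\sigma,u)$, let $G$ be the cubic map with one-form
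$$\theta=\langle|y|^2y+2\sigma{\rm i}y,dy\rangle+\sigma\,d\sigma+\langle u+2H,du\rangle .$$
By (5.2),
$$E(\theta)=\alpha^2+|d\varphi|^2. \tag{5.3}$$

To apply Lemma 4.2, observe that
$$\theta=2\sigma\alpha+2\langle H,d\varphi\rangle+d\psi,\qquad\psi=\tfrac12(|u|^2-\sigma^2-|y|^4),$$
and that $f=|y|^4+\sigma^2+|u|^2+2\langle H,u\rangle$. Put $k=m-1$ and $g=-f-(k-1)\psi$. The quartic terms of $g$ cancel when $k=3$, so $\deg g\le k$ for all $k\ge3$. Moreover,
$$(k-1)\theta+d(f+g)=2(k-1)\big(\sigma\alpha+\langle H,d\varphi\rangle\big),$$
so (4.1) holds on every simplex. Choose a simplex containing the points $x(\xi)=(y,\sigma,-H(y))$ with $|\xi|<1$, and let $\mathcal A$ be given by Lemma 4.2.

Put $\mu(\xi,\xi')=M_G(x(\xi),x(\xi'))$. Since $\varphi(x(\xi))=0$, equation (5.3) gives
$$\mu(\xi+sv,\xi)=s^2\alpha(v)^2+o(s^2). \tag{5.4}$$

(a) By Lemma 4.1(a), $\mu=\sum\langle a_i(\xi),b_i(\xi')\rangle$. Restrict to an open set on which all these maps are $C^2$. Each summand is nonnegative and vanishes on the diagonal, so
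$$\langle a_i,b_i\rangle=\langle Da_i\,v,b_i\rangle=\langle a_i,Db_i\,v\rangle=0. \tag{5.5}$$
Differentiating once more, its Hessian in $\xi$ on the diagonal is
$$Q_i(v)=\langle D^2a_i[v,v],b_i\rangle=-\langle Da_i\,v,Db_i\,v\rangle .$$
The forms $Q_i$ are positive semidefinite, and they sum to $2\alpha^2$ by (5.4). Thus each is a multiple of $\alpha^2$. On some open set, one $Q_i$ is a positive multiple of $\alpha^2$, and we may shrink the set so that $a_i$ and $b_i$ do not vanish.

If $Da_i\,v\in\mathbb Ra_i$, then $Q_i(v)=0$ by (5.5), and so $\alpha(v)=0$. Lemma 5.1 gives a subspace of ${\rm span}\,K_i$ of dimension at least $r+2$. By (5.5), it is orthogonal to $b_i\ne0$. Hence $\dim K_i\ge r+3$.

(b) Write $\mu=\sum\langle a_j(\xi),b_j(\xi')\rangle^2$ as in Lemma 4.1(b), again on an open set where the maps are $C^2$. Then $\langle a_j,b_j\rangle=0$ and
$$\sum_j\langle Da_j\,v,b_j\rangle^2=\alpha(v)^2 .$$
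On some open set, one of the forms $v\mapsto\langle Da_j\,v,b_j\rangle$ is a nonzero multiple of $\alpha$, and $a_j\ne0$. Lemma 5.1 applies to $a_j$ and gives $N\ge r+2>\sqrt{n-2}$.

(c) Every second-order cone has a representation by three-dimensional ones [4], whereas (a) requires a cone of dimension at least four. □

Together with (1.2) and Theorem 3.2, this gives the exact threshold.

**Corollary 5.3.** *Let $m\ge2$. All monotone tensors of order $m$ have second-order cone formulations if and only if $m\le3$.*

## 6 Monotone TCPs without semidefinite formulations

The proof has three parts. We first find a cubic form of small norm that cannot be absorbed into a sum of squares. We then show that, under a suitable rescaling, a semidefinite factorization tends to a polynomial sum of squares. Finally, we place the cubic form in the rescaled kernel of a monotone tensor.

Call a symmetric trilinear form $T$ on $\mathbb R^r$ *contractive* if $|T(y,y',y'')|\le|y||y'||y''|$ for all arguments. The first lemma is a version of the degree-four lower bound for random cubic forms due to Hopkins, Shi and Steurer [11]. We prove the form that we need.

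**Lemma 6.1.** *For some $r$ there is a contractive $T$ on $\mathbb R^r$ such that*
$$20(1+|\eta|^2)^2+T(\eta,\eta,\eta)$$
*is not a sum of squares of polynomials.*

*Proof.* Let $r=3d$, and split the indices into blocks $I_1,I_2,I_3$ of size $d$. Let $\mathcal G$ be the symmetric tensor whose entries on $I_1\times I_2\times I_3$ are independent standard Gaussians and whose entries with two indices in one block are zero. Denote its matrix slices by $G_1,\dots,G_r$. Let $\kappa$ be the maximum of its trilinear form on triples of unit vectors. For large $d$, with positive probability,
$$d^3\le\|\mathcal G\|_F^2\le7d^3,\qquad\kappa\le c\sqrt d,$$
$$\Big\|\sum_i\big(G_i\otimes G_i-\mathbb E\,G_i\otimes G_i\big)\Big\|\le\lambda:=c\,d^{3/2}\sqrt{\log d}. \tag{6.1}$$
The first estimate is the law of large numbers. The second follows from a union bound over three $\frac16$-nets of the sphere, since each value of the trilinear form is Gaussian with variance at most $6$.

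For (6.1), the slices within one block are independent. Each has the norm of a $d\times d$ Gaussian matrix, so $\mathbb E\|G_i\|^4\le cd^2$. For symmetric $D\times D$ matrices $X_i$ and independent signs $\varepsilon_i$, the matrix Khintchine inequality [20, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum\varepsilon_iX_i\Big\|\le\sqrt{2\log(2D)}\,\Big\|\sum X_i^2\Big\|^{1/2}.$$
Symmetrize each block, apply this with $X_i=G_i\otimes G_i$, and use Markov's inequality. We now fix a tensor satisfying all three estimates.

Let $P_1,P_2,P_3$ be the coordinate projections onto the blocks. For $Q\in\mathbb S^r$, put $\tau_a=\langle P_a,Q\rangle$. For a random slice with $i\in I_3$,
$$\mathbb E\,{\rm tr}(G_iQG_iQ)=2\tau_1\tau_2+2\|P_1QP_2\|_F^2,$$
and likewise for the other blocks. Since $2\sum_{a<b}\tau_a\tau_b\ge-\sum\tau_a^2$, estimate (6.1) gives
$$\sum_i{\rm tr}(G_iQG_iQ)\ge-d\sum_a\tau_a^2-\lambda\|Q\|_F^2. \tag{6.2}$$

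For $B\in\mathbb S^r$, define a linear functional on quartic forms by
$$L_B(\eta_i\eta_j\eta_k\eta_l)=B_{ij}B_{kl}+B_{ik}B_{jl}+B_{il}B_{jk}.$$
Then $L_B((\eta^{\rm T}Q\eta)^2)=\langle B,Q\rangle^2+2\,{\rm tr}(BQBQ)$. Put
$$L=\lambda L_I+2d\sum_aL_{P_a}+\sum_iL_{G_i}.$$
By (6.2), and because ${\rm tr}\,G_i=0$,
$$L\big((\eta^{\rm T}Q\eta)^2\big)\ge\sum_i\langle G_i,Q\rangle^2,\qquad L(|\eta|^4)\le c\,d^{7/2}\sqrt{\log d}. \tag{6.3}$$

Let $T=\mathcal G/\kappa$, and suppose that
$$20(1+|\eta|^2)^2+T(\eta,\eta,\eta)=\sum_j(\gamma_j+\ell_j^{\rm T}\eta+\eta^{\rm T}Q_j\eta)^2 .$$
The terms of degrees zero and four give $\sum\gamma_j^2=20$ and $\sum(\eta^{\rm T}Q_j\eta)^2=20|\eta|^4$. The terms of degree two and the Cauchy–Schwarz inequality then give $\sum(\ell_j^{\rm T}\eta)^2\le80|\eta|^2$, so $\sum|\ell_j|^2\le80r$. The terms of degree three show that $T$ is the symmetrization of $2\sum\ell_j\otimes Q_j$. By (6.3),
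$$\langle\mathcal G,T\rangle=2\sum_{i,j}(\ell_j)_i\langle G_i,Q_j\rangle\le2\,(80r)^{1/2}\big(20L(|\eta|^4)\big)^{1/2}\le c\,d^{9/4}(\log d)^{1/4}.$$
But $\langle\mathcal G,T\rangle=\|\mathcal G\|_F^2/\kappa\ge d^{5/2}/c$. This is a contradiction for large $d$. □

Rescaling at a generic point is the idea behind Scheiderer's obstruction [19]. In our setting the functions also depend on the scale, and they may be singular as it tends to zero.

**Lemma 6.2.** *Let $U\subset\mathbb R^r$ be an open ball and let $a:(0,1)\times U\to\mathbb R^N$ be semialgebraic. There is $y_0\in U$ with the following property. If $Q_t$, $0<t<1$, are positive semidefinite matrices and the finite limit*
$$\Phi(\eta)=\lim_{t\downarrow0}\ a(t,y_0+t\eta)^{\rm T}Q_t\,a(t,y_0+t\eta)$$
*exists for every $\eta\in\mathbb R^r$, then $\Phi$ is a sum of squares of polynomials.*

*Proof.* Each component satisfies $R_j(t,y,a_j(t,y))=0$ for a nonzero square-free real polynomial $R_j$. Choose a nonzero polynomial $\Delta(t,y)$ that vanishes at all discontinuities of $a$ and is divisible by the leading coefficient and the discriminant of every $R_j$, taken in the last variable. Write $\Delta=t^e\Delta_1$ with $\Delta_1(0,\cdot)\not\equiv0$, and choose $y_0\in U$ with $\Delta_1(0,y_0)\ne0$.

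Take a small complex polydisc about $(0,y_0)$ on which $\Delta_1$ has no zero. Off the hyperplane $t=0$, the roots of each $R_j$ form a finite unramified covering of a space with fundamental group $\mathbb Z$. After a substitution $t=s^d$, all roots are therefore single-valued and holomorphic. They are $O(|t|^{-e})$, so after multiplication by $s^{de}$ they extend holomorphically across $s=0$. By continuity, $a_j(s^d,y)$ agrees with one root for small real $s>0$ and real $y$ near $y_0$. Consequently,
$$b_j(s,\eta):=s^{de}a_j(s^d,y_0+s^d\eta)=\sum_{l\ge0}b_{jl}(\eta)s^l, \tag{6.4}$$
where every $b_{jl}$ is a real polynomial and, for each $\eta$, the series converges for small $s$. We have
$$\Phi(\eta)=\lim_{s\downarrow0}\ b(s,\eta)^{\rm T}\widehat Q_s\,b(s,\eta)\qquad\text{with }\widehat Q_s\succeq0. \tag{6.5}$$

We now change $b$ while keeping a power series expansion as in (6.4) and a representation (6.5). Regard the vectors $b(\cdot,\eta)$, $\eta\in\mathbb R^r$, as vectors over the field of real meromorphic germs in $s$. On their span, choose a maximal independent set of coordinates. The other coordinates are combinations of these with coefficients independent of $\eta$, so they can be deleted after a congruence of $\widehat Q_s$. If none remains, then $\Phi=0$. Otherwise we may assume that
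$$\delta(s)=\det\big(b_j(s,\eta_i)\big)_{i,j=1}^N\not\equiv0$$
for some points $\eta_1,\dots,\eta_N$.

Suppose that $\sum\lambda_ib_{i0}=0$ with real $\lambda_i$ and $\lambda_j=1$. Replace $b_j$ by $s^{-1}\sum\lambda_ib_i$, and transform $\widehat Q_s$ accordingly. The new functions are again power series with polynomial coefficients, and the order of vanishing of $\delta$ drops by one. So after finitely many steps, $b_{10},\dots,b_{N0}$ are linearly independent over $\mathbb R$.

Choose $N$ points $\eta$ at which the vectors $b(0,\eta)$ form a basis. Applying (6.5) at these points shows that the positive semidefinite matrices $\widehat Q_s$ stay bounded as $s\downarrow0$. For an accumulation point $Q\succeq0$, we obtain $\Phi(\eta)=b(0,\eta)^{\rm T}Q\,b(0,\eta)$ for all $\eta$. □

We come to the construction. For $y\in\mathbb R^r$, let $H(y)\in\mathbb R\times\mathbb S^r$ be given by (5.1). The identities (5.2) hold without the term $\langle{\rm i}y,dy\rangle^2$.

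**Lemma 6.3.** *Let $T$ be contractive on $\mathbb R^r$, let $m\ge8$, and let $n\ge r(r+5)/2+4$. There is a monotone, strictly copositive $\mathcal A\in\mathbb R^{[m,n]}$ with the following property. There are polynomial maps $X(t,y)$ and $Z(t,y')$, with values in $\mathbb R^n_+$ for $0\le t\le1$ and $|y|,|y'|\le1$, such that $F(x)=\mathcal Ax^{m-1}$ satisfies there*
$$\begin{aligned}M_F(X(t,y),Z(t,y'))={}&\tfrac{65}4t^4|h|^4+t^5T(h,h,h)\\&+10t^6\big(t^2+t^2|y|^2+|h|^2+|H(y)-H(y')|^2\big),\end{aligned} \tag{6.6}$$
*where $h=y-y'$.*

*Proof.* **Step 1: four one-forms.** We use variables $t,w\in\mathbb R$, $y,p\in\mathbb R^r$ and $u\in\mathbb R\times\mathbb S^r$. Their number is $r(r+5)/2+3$. Put
$$\xi=(w,y,p,u),\qquad\nu=p-wy,\qquad\varphi=u+H(y),$$
and let $\varphi_1=u_1+\frac12|y|^2$ be the first component of $\varphi$. Each component of
$$\rho=dp+w\,dy-y\,dw=d\nu+2w\,dy$$
satisfies $E(\rho_i)=0$. Define
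$$\begin{aligned}\theta_0&=|y|^2\langle y,dy\rangle+\langle u+2H,du\rangle,\\ \theta_1&=|\nu|^2d\varphi_1,\\ \theta_2&=|\nu|^2\langle\nu,\rho\rangle,\\ \theta_3&=6T(p,y,dy)-3wT(y,y,dy)-3T(y,y,dp)+T(y,y,y)\,dw .\end{aligned}$$
With $B=|\nu|^2I+2\nu\nu^{\rm T}$, the rules (2.1) give
$$\begin{aligned}E(\theta_0)&=|d\varphi|^2,&E(\theta_1)&=2\langle\nu,d\nu\rangle\,d\varphi_1+|\nu|^2|dy|^2,\\E(\theta_2)&=\langle B\,d\nu,\ d\nu+2w\,dy\rangle,&E(\theta_3)&=6T(\nu,dy,dy).\end{aligned} \tag{6.7}$$
The last identity is the key to the construction: the effect of $T$ on monotonicity is controlled by contractivity alone, with no dependence on $r$.

Let $G$ be the map in the variables $(t,\xi)$ with one-form
$$\theta=t^4\big(65\theta_0+\theta_3+10t^2\langle\xi,d\xi\rangle\big)+8t^2\theta_1+\theta_2+\big(\Lambda-16|\nu|^2\varphi_1\big)t\,dt .$$
Its degree is seven. In the coordinates $(t,w,y,p,u)$, put
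$$x(t,y)=(t,t,y,ty,-H(y)),\qquad z(t,y')=(t,0,y',0,-H(y')).$$
For the stated parameter ranges, these points form a bounded subset of the wedge $|w|\le t$. Fix a full-dimensional simplex $P$ that contains them and lies in the wedge. Such a simplex is given by $t\pm w\ge0$, lower bounds on the remaining coordinates, and an upper bound on the sum of $t$ and those coordinates.

**Step 2: monotonicity.** By (2.1) and (6.7),
$$E(\theta)=W+R\,dt+(\Lambda-16|\nu|^2\varphi_1)\,dt^2,$$
where
$$\begin{aligned}W={}&65t^4|d\varphi|^2+6t^4T(\nu,dy,dy)+10t^6|d\xi|^2\\&+16t^2\langle\nu,d\nu\rangle\,d\varphi_1+8t^2|\nu|^2|dy|^2+E(\theta_2),\\R={}&t^3\big(260\theta_0+4\theta_3+60t^2\langle\xi,d\xi\rangle\big)-32t\varphi_1\langle\nu,d\nu\rangle .\end{aligned}$$
In $R$, the two terms $\pm16t|\nu|^2d\varphi_1$ have cancelled. On $P$ we have $|w|\le t$, and therefore
$$\begin{aligned}E(\theta_2)&\ge\tfrac12\langle B\,d\nu,d\nu\rangle-2w^2\langle B\,dy,dy\rangle\\&\ge\tfrac12|\nu|^2|d\nu|^2+\langle\nu,d\nu\rangle^2-6t^2|\nu|^2|dy|^2 .\end{aligned}$$
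We also have
$$\begin{aligned}16t^2|\langle\nu,d\nu\rangle\,d\varphi_1|&\le\langle\nu,d\nu\rangle^2+64t^4|d\varphi|^2,\\6t^4|T(\nu,dy,dy)|&\le(t^2|\nu|^2+9t^6)|dy|^2 .\end{aligned}$$
It follows that
$$W\ge W_0:=t^4|d\varphi|^2+t^2|\nu|^2|dy|^2+\tfrac12|\nu|^2|d\nu|^2+t^6|d\xi|^2 .$$
Since $P$ is bounded, $|R|\le cW_0^{1/2}$ on $P$. We can therefore fix $\Lambda$ so large that
$$E(\theta)\ge\tfrac12W_0+dt^2\qquad\text{on }P. \tag{6.8}$$

**Step 3: homogenization.** On $P$, the four summands of $\theta$ are bounded by constant multiples of
$$t^3|d\xi|,\qquad t^2|d\varphi|,\qquad|\nu||d\nu|+t|\nu||dy|,\qquad|dt|,$$
respectively. By (6.8), $|\theta|\le cE(\theta)^{1/2}$.

The function $f$ of Lemma 4.2 is $\theta$ evaluated on the position vector. On that vector, $\rho$ takes the value $p$ and $d\varphi_1$ takes the value $u_1+|y|^2$. Hence $f=t^4f_1+f_0$, where $f_1$ is a polynomial and
$$f_0=|\nu|^2\langle\nu,p\rangle-8t^2|\nu|^2u_1+\Lambda t^2 .$$
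Take $g=-f_0$, which has degree $7\le m-1$. Then
$$|d(f+g)|\le c\big(t^3|d\xi|+|dt|\big)\le cE(\theta)^{1/2}.$$
Thus (4.1) holds with $k=m-1$. Lemma 4.2 provides $\mathcal A$ and $\beta$, and we put $X=\beta\circ x$ and $Z=\beta\circ z$.

**Step 4: the kernel.** The kernel is linear in the map and depends only on its values at the two points. The points $x(t,y)$ and $z(t,y')$ have the same coordinate $t$, so the $dt$-term contributes nothing. Both have $\nu=0$, so $\theta_1$ and $\theta_2$ contribute nothing either.

At the point $z+s(x-z)$ of the segment between them,
$$\nu=s(1-s)\,t\,h,\qquad\varphi=-s(1-s)H(h).$$
By (2.2) and (6.7), the kernels of $\theta_0$ and $\theta_3$ are
$$\int_0^1(2s-1)^2|H(h)|^2\,ds=\tfrac14|h|^4,\qquad\int_0^16s(1-s)\,t\,T(h,h,h)\,ds=t\,T(h,h,h).$$
The kernel of $\langle\xi,d\xi\rangle$ is the squared distance between the two values of $\xi$. Adding these contributions gives (6.6). □

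**Theorem 6.4.** *There is an integer $n_0$ such that, for all $m\ge8$ and $n\ge n_0$, some monotone, strictly copositive tensor $\mathcal A\in\mathbb R^{[m,n]}$ has no semidefinite formulation.*

*Proof.* Take $r$ and $T$ from Lemma 6.1, put $n_0=r(r+5)/2+4$, and take $\mathcal A$ from Lemma 6.3. Suppose that $\mathcal A$ has a semidefinite formulation, and let $U$ be the open unit ball of $\mathbb R^r$. Apply Lemma 4.1(b), and collect the components of the maps $a_j(X(t,y))$ into one semialgebraic map $a(t,y)$. Then
$$t^{-8}M_F(X(t,y),Z(t,y'))=a(t,y)^{\rm T}Q(t,y')\,a(t,y),\qquad Q(t,y')\succeq0,$$
for $0<t<1$ and $y,y'\in U$.

Let $y_0$ be the point given by Lemma 6.2. Set $y'=y_0$ and $y=y_0+t\eta$. By (6.6), the left-hand side tends, as $t\downarrow0$, to
$$\Phi(\eta)=\tfrac{65}4|\eta|^4+T(\eta,\eta,\eta)+10\big(|\eta|^2+|DH(y_0)\eta|^2\big)+10(1+|y_0|^2).$$
Hence $\Phi$ is a sum of squares of polynomials.

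By (5.2), $|DH(y_0)\eta|^2\le3|\eta|^2$. Therefore
$$20(1+|\eta|^2)^2+T(\eta,\eta,\eta)-\Phi(\eta)$$
is the sum of $\frac{15}4|\eta|^4$, a positive semidefinite quadratic form and a nonnegative constant. So $20(1+|\eta|^2)^2+T(\eta,\eta,\eta)$ is a sum of squares, contrary to Lemma 6.1. □

**Corollary 6.5.** *Let $\mathcal A$ be as in Theorem 6.4. Then* TCP$(\mathcal A,q)$ *is solvable for every $q$, but this family of problems has no lift, in the sense of Remark 2.4, to a monotone semidefinite linear complementarity problem. The convex semialgebraic set in Remark 2.3 is not a projection of a spectrahedron.*

*Proof.* Solvability follows from strict copositivity. Either of the two representations would give a semidefinite formulation. □

## 7 Conclusions

The convex program behind monotone linear complementarity extends to order three as an explicit second-order cone program, which characterizes solvability for each $q$. From order four on, cones of bounded dimension do not suffice in general. From order eight on, semidefinite programming does not suffice either, even for tensors that satisfy the existence hypothesis of [22]. Hence no calculus of exact semidefinite representations can cover all monotone polynomial mappings on the orthant.

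The negative results concern exact gap formulations that are valid for all $q$. They do not exclude approximate formulations or efficient algorithms of other kinds. The dimension $n_0$ comes from a probabilistic argument, and we have not tried to make it small. We also do not determine whether every monotone tensor of order $4\le m\le7$ has a semidefinite formulation.
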